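# Queues and risk processes with dependence between neighbouring customers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Badila, Boxma and Resing found a product formula for the waiting time transform of a single server queue whose pairs (service requirement, next inter-arrival time) are i.i.d. and bivariate matrix-exponential. We extend it to stable queues in which these pairs form a first-order moving average of i.i.d. matrix-exponential vectors. A service requirement may then depend on both adjacent inter-arrival times. The transform is their product times a ratio of two explicit Fredholm series, with a modified kernel when the underlying random walk can have zero steps. We also expand the tail in exponentials, to every order below the exponential decay rate of the step distribution. When only the inter-arrival times are averaged, we give a condition on the poles of the input transform that makes the waiting time matrix-exponential. The condition is generically necessary: if it fails, almost every stable member of a three-parameter family of deformations of the model has a non-rational transform.

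## 1. Introduction

This paper concerns a single server queue in which a service requirement may be correlated with the inter-arrival time before it, as well as with the one after it. Both effects occur when work is collected and dispatched in batches. A long collection period produces a large batch, and a large batch may delay the next collection.

Badila, Boxma and Resing [5] solved the model with dependence on the *next* inter-arrival time, for all bivariate matrix-exponential distributions in the sense of Bladt and Nielsen [6]. Their Theorem 1 writes the Laplace–Stieltjes transform (LST) of the waiting time as a finite product over zeros and poles. The steps in Lindley's recursion are then i.i.d., so Wiener–Hopf factorization applies; in fact rationality on one side is enough, see Borovkov [7]. As is pointed out in [5], dependence on the *previous* inter-arrival time is harder, because successive steps become dependent.

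The harder problem has been solved for particular laws. Conolly [11] lets the previous interval determine the service time. Conolly and Choo [12] and Hadidi [17] use a bivariate exponential distribution, Cidon et al. [10] a linear relation, and Borst, Boxma and Combé [8] a compound Poisson amount of collected work. Pearce [18] treats moving average service times with Poisson arrivals. More recently, Boxma and Mandjes [9] and Dimitriou and Fiems [15] have solved recursions with semi-linear and threshold dependence. Another line of work lets a finite Markov chain carry the dependence; see de Smit [14] and Adan and Kulkarni [1]. We know of no solution for the whole matrix-exponential class. From dimension three on, this class contains laws with no finite Markov reward representation (Peralta [19]).

In risk theory the corresponding feature is a claim size that influences the next inter-claim time, as in the threshold model of Albrecher and Boxma [3]. Ruin is then governed by the maximum of a perturbed random walk. First- and second-order tail asymptotics for such maxima are known without any rationality assumption; see Goldie [16], Araman and Glynn [4], and Damek and Kołodziejek [13].

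Our *contributions*, all for stable queues with the input (1) below, are these.

(i) We obtain the waiting time LST as the product of [5] times a ratio of Fredholm series (Theorem 1, completed by Remark 2 when zero steps occur). The ratio is 1 in the model of [5].

(ii) We expand the tail to every exponential order below the decay rate of the step distribution, and describe the exponents algebraically (Theorem 2).

(iii) When only the inter-arrival times are averaged, a condition that we call separability reduces the formula to a finite linear system and makes the LST rational (Theorem 3).

(iv) In the same setting, if separability fails, the LST is non-rational for almost every stable member of a three-parameter family of deformations (Theorem 4). Individual non-separable models can still have a rational LST.

The proof of (i) compares the perturbed and unperturbed walks, in the spirit of [16], and then uses Carleman's form of Fredholm theory. In (ii) and (iv) each exponent forces further ones, as in the compensation approach [2] and the iterations in [8, 9]. The main work in (iv) is to prove that these exponents cannot cancel.

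Section 2 introduces the model and proves the transform formula. Section 3 treats the tail, Section 4 rationality, and Section 5 the dual risk process. Examples follow in Section 6, and the Appendix contains two auxiliary results.

## 2. Model description and the waiting time transform

Customer $n$ brings an amount of work $B_n$, the next customer arrives $A_n$ time units later, and the server works at speed $c$.

**The dependence structure:** We use the class of [6].

**Definition 1.** A non-negative random vector is *matrix-exponential* (ME) if its joint LST is a rational function.

Let $\xi_n=(A_n',B_n',A_n'',B_n'')$ be i.i.d. ME vectors, with arbitrary dependence among the four coordinates, and put
$$A_n=A_n'+A_{n+1}'',\qquad B_n=B_n'+B_{n+1}''. \tag{1}$$
The model of [5] is $A''=B''=0$. If $A'=B''=0$, a service requirement depends on the previous inter-arrival time. If only $B''=0$, it depends on both adjacent ones. In general successive service requirements are correlated too. Write
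$$Z=c^{-1}B'-A',\qquad U=A''-c^{-1}B'',\qquad Y=Z-U.$$
We assume throughout the stability condition $\mathbb EY<0$.

Let $W_1=0$ and $X_n=W_n+Z_n$. Lindley's recursion becomes
$$W_{n+1}=(X_n-U_{n+1})^+,\qquad X_{n+1}=\max(X_n+Y_{n+1},Z_{n+1}).$$
Reversing the order of the vectors shows that $X_n$ and $W_n$ converge in distribution to
$$X=\sup_{n\ge1}(Y_1+\dots+Y_{n-1}+Z_n),\qquad W=(X-U)^+, \tag{2}$$
with $U$ independent of $X$. The distribution function $F$ of $X$ satisfies
$$F(x)=\mathbb E[F(x-Y);\,Z\le x],\qquad x\in\mathbb R. \tag{3}$$

By Lemma A.1, the transforms
$$H(u,s)=\mathbb Ee^{-uU-sZ}=\frac{P(u,s)}{Q(u,s)},\qquad R(s)=\mathbb Ee^{-sY}=H(-s,s)$$
are finite near the origin and rational. We take $P$ and $Q$ coprime. A zero or pole is called *left* if its real part is negative. An *exponential polynomial* is a finite sum $\sum p_\gamma(x)e^{-\gamma x}$ with non-zero polynomials $p_\gamma$, and the $\gamma$ are its *exponents*.

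Let $s_k$ and $\tilde s_j$ be the left zeros and left poles of $1-R$, with multiplicity, and set
$$\Pi(s)=\frac{\prod_j(1-s/\tilde s_j)}{\prod_k(1-s/s_k)},\qquad \kappa(s)=(1-R(s))\,\Pi(s).$$
Theorem 1 of [5], applied to the pair $(A'+A'',B'+B'')$, says that $\Pi$ is the LST of $W^0=\sup_{n\ge0}(Y_1+\dots+Y_n)$.

Fix $\eta>0$ so small that
$$\mathbb Ee^{6\eta(|U|+|Z|)}<\infty,\qquad \mathbb Ee^{\eta Y}<1. \tag{4}$$
Let $\ell$ and $\ell'$ be the upward lines with real parts $\eta$ and $-\eta$. On both we use the measure $d\sigma(u)=du/(2\pi i)$.

By convexity $|R|<1$ on $-\eta\le\operatorname{Re}s<0$. On $\ell'$, including infinity, $|R|\le\mathbb Ee^{\eta Y}<1$. By the argument principle, $1-R$ therefore has equally many left zeros and left poles. It follows that $\Pi^{\pm1}$ are bounded and analytic on $\operatorname{Re}s\ge-\eta$, and $\kappa^{\pm1}$ on $\operatorname{Re}s\le-\eta$.

For $u\in\ell$ and $\operatorname{Re}s>-\eta$ define
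$$\Theta(w,u)=\frac{H(-u,w)-R(w)}{u-w},\qquad M(s,u)=\int_{\ell'}\frac{\Theta(w,u)}{\kappa(w)(s-w)}\,d\sigma(w). \tag{5}$$
By the residue theorem, $M(\cdot,u)$ is the sum of the principal parts of the rational function $\Theta(\cdot,u)/\kappa$ at its left poles. Finally put
$$f(s)=\frac{R(s)\Pi(s)}s,\qquad N(s,u)=\Theta(s,u)+R(s)\Pi(s)M(s,u),$$
$$\Lambda(s,u)=sM(s,u)+\frac{s\,(1-H(-u,0))}{(s-u)\,\Pi(s)}.$$
For $u_1,\dots,u_n\in\ell$, let $\mathbf N_n$ be the $n\times n$ matrix with entries $N(u_i,u_j)$ for $i\ne j$ and zeros on the diagonal.

**Theorem 1.** *Consider the stable queue with input (1), and assume $\mathbb P(Y=0,\,U\ne0)=0$. Then for $\operatorname{Re}s>\eta$,*
$$\mathbb Ee^{-sW}=\frac{\prod_j(1-s/\tilde s_j)}{\prod_k(1-s/s_k)}\cdot\frac{\Delta(s)}{D}, \tag{6}$$
*where*
$$D=1+\sum_{n\ge1}\frac1{n!}\int_{\ell^n}\det\mathbf N_n\,d\sigma^n\ \ne0,$$
$$\Delta(s)=1+\sum_{n\ge1}\frac1{n!}\int_{\ell^n}\det\begin{pmatrix}1&(\Lambda(s,u_j))_j\\ (f(u_i))_i&\mathbf N_n\end{pmatrix}d\sigma^n.$$
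*For fixed $s$, the $n$th terms of both series are $O(C^nn^{-n/2})$ for some $C$.*

*Proof.* Let $L_a=L^2(\mathbb R,e^{2ax}dx)$. The transform $\hat g(s)=\int_{\mathbb R}e^{-sx}g(x)\,dx$ maps $L_\eta$ isometrically onto $L^2(\ell')$, and $L_{-\eta}$ onto $L^2(\ell)$. Write $g_+=g1_{[0,\infty)}$ and $g_-=g-g_+$. The assumption on $\{Y=0\}$ is not used in Steps 1 and 2.

*Step 1: comparison with the random walk.* Define
$$Kg(x)=\mathbb E[g(x-Y);Z\le x],\qquad K_0g(x)=\mathbb E[g(x-Y);Y\le x],\qquad J=K_0-K.$$
By Minkowski's inequality, $K$ and $K_0$ have norm at most $\mathbb Ee^{\eta Y}<1$ on $L_\eta$. Let $G=(I-K_0)^{-1}$ on that space. With $\varepsilon(y)=1_{\{y\ge0\}}-1_{\{y\ge U\}}$ we have
$$Jg(x)=\mathbb E[g(x-Y)\,\varepsilon(x-Y)].$$
Since $\varepsilon(y)=0$ for $|y|>|U|$, the operator $J$ maps $L_{-\eta}$ into both $L_\eta$ and $L_{-\eta}$, with norm at most $\mathbb Ee^{\eta|Y|+2\eta|U|}$.

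Let $F^0$ be the distribution function of the independent sum $W^0+Y$. Then $F^0=K_0F^0$, $\widehat{F^0}=f$ and $\widehat{F^0_+}(s)=\Pi(s)/s$. The bounds $F(x)\le\mathbb P(Z\le x)$ and $F^0(x)\le\mathbb P(Y\le x)$ put $F$ and $F^0$ in $L_{-\eta}$. Also
$$\mathbb Ee^{\eta X}\le\mathbb Ee^{\eta Z}\sum_{n\ge0}(\mathbb Ee^{\eta Y})^n<\infty,$$
and similarly for $W^0+Y$, so $F^0-F\in L_\eta$. By (3), $(I-K_0)(F^0-F)=JF$. Thus
$$F+GJF=F^0. \tag{7}$$

The operator $I+GJ$ is injective on $L_{-\eta}$. Indeed, $g=-GJg$ implies $g\in L_\eta$ and $(I-K)g=(I-K_0+J)g=0$, so $g=0$.

*Step 2: passage to transforms.* Let $h\in L_\eta$ and $v=Gh$. On $\ell'$ we have $\hat v=\hat h+R\hat v_+$, or equivalently
$$\hat v_+/\Pi+\hat v_-/\kappa=\hat h/\kappa.$$
By the Paley–Wiener theorem, the two terms on the left are transforms of functions supported on the positive and the negative half-line respectively. Hence
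$$\widehat{(Gh)_+}(s)=\Pi(s)\int_{\ell'}\frac{\hat h(w)}{\kappa(w)(s-w)}\,d\sigma(w),\qquad\operatorname{Re}s>-\eta. \tag{8}$$

For $|\operatorname{Re}w|\le\eta$ put $j_w(y)=e^{-wy}\,\mathbb E[e^{-wY}\varepsilon(y)]$. By (4), $|j_w(y)|\le Ce^{-2\eta|y|}$. For $u\in\ell$,
$$\int_{\mathbb R}e^{uy}j_w(y)\,dy=\mathbb E\Big[e^{-wY}\int_0^Ue^{(u-w)y}dy\Big]=\Theta(w,u). \tag{9}$$
So for $g\in L_{-\eta}$, Parseval's identity gives
$$\widehat{Jg}(w)=\int_{\mathbb R}g(y)j_w(y)\,dy=\int_\ell\Theta(w,u)\hat g(u)\,d\sigma(u).$$

We insert this in (8). On $\ell'\times\ell$ we have $|\Theta(w,u)|\le C/|u-w|$. For fixed $s$, the integral of the absolute value of the integrand in (5) is therefore $O(\log(2+|u|)/(1+|u|))$. This justifies Fubini's theorem, shows that $M(s,\cdot)\in L^2(\ell)$, and yields
$$\widehat{(GJg)_+}(s)=\Pi(s)\int_\ell M(s,u)\hat g(u)\,d\sigma(u). \tag{10}$$

Since $GJg=Jg+K_0(GJg)_+$, the operator $GJ$ maps $L_{-\eta}$ into itself and corresponds to the kernel $N$ on $L^2(\ell)$. Thus $I+N$ is injective, and (7) gives $(I+N)\hat F=f$. Restricting (7) to $x\ge0$ gives
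$$\mathbb Ee^{-sX^+}=s\hat F_+(s)=\Pi(s)\Big(1-s\int_\ell M(s,u)\hat F(u)\,d\sigma(u)\Big),\qquad\operatorname{Re}s>0. \tag{11}$$

*Step 3: the kernel is square integrable.* By Lemma A.1, the law of $Y$ has a bounded density apart from a possible atom at $0$. It dominates the signed measure $\mathbb E[\varepsilon(y);Y\in\cdot\,]$, which by assumption has no atom at $0$. The latter measure thus has a density bounded uniformly in $y$. By Plancherel's theorem, on either $\ell$ or $\ell'$,
$$\int|j_w(y)|^2d\sigma(w)\le Ce^{2\eta|y|}\,\mathbb E\big[e^{2\eta|Y|};\,|U|\ge|y|\big].$$
Applying Plancherel's theorem to (9) as well, we get
$$\iint|\Theta(w,u)|^2d\sigma(u)\,d\sigma(w)=\int_{\mathbb R}e^{2\eta y}\int|j_w(y)|^2d\sigma(w)\,dy\le C'\,\mathbb Ee^{2\eta|Y|+4\eta|U|}<\infty.$$
Moreover $M(\cdot,u)$ arises from $\Theta(\cdot,u)/\kappa$ by restricting the underlying function to $x\ge0$. Hence
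$$\|M(\cdot,u)\|_{L^2(\ell)}\le\|\Theta(\cdot,u)/\kappa\|_{L^2(\ell')}.$$
As $R\Pi$ is bounded on $\ell$, we conclude that $N\in L^2(\ell\times\ell)$.

*Step 4: conclusion.* For $x\ge0$, (2) gives $\mathbb P(W\le x)=\mathbb EF(x+U)$. The function $\mathbb EF(\cdot+U)-F$ has transform $(H(-u,0)-1)\hat F(u)$ on $\ell$. For $\operatorname{Re}s>\eta$, its restriction to $x\ge0$ therefore has transform
$$\int_\ell\frac{(H(-u,0)-1)\hat F(u)}{s-u}\,d\sigma(u).$$
Together with (11) this gives
$$\mathbb Ee^{-sW}=\Pi(s)\Big(1-\int_\ell\Lambda(s,u)\hat F(u)\,d\sigma(u)\Big).$$

By Theorem A.1, and in its notation, $D\ne0$ and $D\hat F=\sum_ng_n$ in $L^2(\ell)$. Expansion along the first row shows that the $n$th term of $\Delta(s)$ equals $D_n-\int_\ell\Lambda(s,u)g_{n-1}(u)\,d\sigma(u)$. Since $\Lambda(s,\cdot)\in L^2(\ell)$, this proves the bound on the terms, and summation proves (6). ∎

**Remark 1.** In the model of [5] we have $U=0$. The assumption of Theorem 1 is then void, $\Theta=M=N=\Lambda=0$, and (6) is Theorem 1 of [5].

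**Remark 2.** The excluded case is covered by a change of kernel. Solving (3) for its term on $\{Y=0\}$ gives
$$F(x)=\chi(x)\,\mathbb E[F(x-Y)1_{\{Z\le x\}}\mid Y\ne0],\qquad\chi(x)=\frac{\mathbb P(Y\ne0)}{1-\mathbb P(Y=0,Z\le x)}.$$
Here $\chi$ is the distribution function of a variable $\zeta\in[-\infty,\infty)$ with an exponentially bounded right tail. Take $\zeta$ independent of $(Y,Z)$. Let $(Y^*,Z^*)$ have the law of $(Y,\max(Z,\zeta))$ given $Y\ne0$, and let $U^*=Z^*-Y^*$.

Then $F$ satisfies (3) for the starred pair, $Y^*$ has a rational transform and no atom, and $\Pi$ is unchanged. Steps 1–3 used rationality of $R$, but not of $H$. So (6) holds with $\eta,f,M,N$ computed from the starred pair, where $M$ is the integral in (5). The original $H(-u,0)$ is kept in $\Lambda$, and $\eta$ is taken small enough for both pairs.

## 3. The tail of the waiting time

In [5] the exponents of the tail are the numbers $-s_k$. In the present model each exponent can generate others.

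Let $r^*=\sup\{r:\mathbb Ee^{rY}<\infty\}\in(0,\infty]$. Let $\mathcal E$ be the smallest set that contains $0$ and all $-s_k$, and satisfies
$$\gamma\in\mathcal E,\quad\operatorname{Re}\gamma<r^*,\quad Q(\gamma,-\gamma')=0,\quad\operatorname{Re}\gamma'>\operatorname{Re}\gamma\quad\Longrightarrow\quad\gamma'\in\mathcal E.$$
For $0\le r<r^*$, convexity places $(r,-r)$ in the interior of the set where $H$ is finite. So $Q(\gamma,-\gamma)\ne0$ by Lemma A.1. Each $\gamma$ thus generates finitely many $\gamma'$, and $\mathcal E$ is countable.

**Theorem 2.** *For the stable queue with input (1) and every $0<r<r^*$, there is an exponential polynomial $\phi_r$ such that*
$$\mathbb P(W>x)=\phi_r(x)+O(e^{-rx}),\qquad x\to\infty.$$
*Each exponent of $\phi_r$ belongs to $\mathcal E\setminus\{0\}$ or is a pole of $H(\cdot,0)$ with positive real part. There are no such poles if $B''=0$. The tail of $X$ has an expansion of the same kind, with all exponents in $\mathcal E\setminus\{0\}$.*

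*Proof.* Let $\mathcal C_r$ consist of the functions that on $[0,\infty)$ differ by at most a constant times $e^{-rx}$ from an exponential polynomial with exponents in $\mathcal E$. Call $r>0$ *admissible* if it is not the real part of an element of $\mathcal E$ or of a pole of $H(\cdot,0)$. Admissible values are dense.

Fix $\bar r\in(0,r^*)$. Choose $\epsilon>0$ with $\bar r+\epsilon<r^*$ and $\mathbb Ee^{rY+\epsilon Z}<\infty$ for all $0\le r\le\bar r$. We know that $F\in\mathcal C_r$ for $r\le\eta$. We claim that $F\in\mathcal C_r$, with $r\le\bar r$ admissible, implies $F\in\mathcal C_{r'}$ for every admissible $r'\le r+\epsilon$. Finitely many such steps then give $F\in\mathcal C_{\bar r}$.

Let $\phi$ be the exponential polynomial that approximates $F$, keeping only the exponents with real part below $r$. Then $|F(y)-\phi(y)|\le Ce^{-ry}$ on the whole real line. Consequently, for $x\ge0$,
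$$\begin{aligned}JF(x)&=\mathbb E[F(x-Y);Z>x]-\mathbb E[F(x-Y);Y>x]\\&=\mathbb E[\phi(x-Y);Z>x]+O(e^{-(r+\epsilon)x}).\end{aligned}$$
The main term is a linear combination of functions $x^ie^{-\gamma x}\,\mathbb E[Y^je^{\gamma Y};Z>x]$. The measure $\mathbb E[Y^je^{\gamma Y};Z\in\cdot\,]$ has the rational transform $\partial_\gamma^j[H(\gamma,s-\gamma)]$, whose poles satisfy $Q(\gamma,s-\gamma)=0$. By Lemma A.1, the main term is an exponential polynomial with exponents in $\mathcal E\setminus\{0\}$.

By (8), $(Gh)_+$ is obtained from $h$ by two operations.

The first is $h\mapsto\int_{[0,\infty)}h(\cdot+y)\,\nu(dy)$, restricted to $x\ge0$, where $\int e^{sy}\nu(dy)=1/\kappa(s)$. Since $1/\kappa$ is rational, finite at infinity and without left poles, $\nu$ is an atom at $0$ plus a density of at most polynomial growth. This operation creates no new exponents and preserves a remainder $O(e^{-r'x})$.

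The second is convolution with the law of $W^0$, which is an atom at $0$ plus an exponential polynomial density with exponents $-s_k$. Applied to an exponential polynomial, it adds only these exponents. For a remainder $h(y)=O(e^{-r'y})$, consider
$$\int_0^x(x-y)^je^{s_k(x-y)}h(y)\,dy.$$
If $-\operatorname{Re}s_k>r'$, this is $O(e^{-r'x})$. If $-\operatorname{Re}s_k<r'$, write $\int_0^x=\int_0^\infty-\int_x^\infty$. The result is a polynomial times $e^{s_kx}$, plus $O(e^{-r'x})$.

Now (7) gives $F\in\mathcal C_{r'}$, first almost everywhere and then everywhere by right-continuity. This proves the claim, and the assertion for $X$.

Finally let $T=1-F$, so that $\mathbb P(W>x)=\mathbb ET(x+U)$, and take $r$ admissible. The contribution of $\{U\ge0\}$ is handled like the first operation. On $(0,\infty)$, the variable $-U$ has an exponential polynomial density $b$, whose exponents are the poles named in the theorem. Its contribution is
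$$\int_0^xT(x-y)b(y)\,dy+\int_0^\infty T(-y)b(x+y)\,dy.$$
The first integral is handled like the second operation. The second is an exponential polynomial whose exponents are among those of $b$. ∎

## 4. Rationality of the waiting time transform

Throughout this section $B''=0$, so $U=A''\ge0$. We ask when $W$ is still ME.

Write $Q(u,s)=Q_0(s)Q_1(u)Q_*(u,s)$, where every irreducible factor of $Q_*$ involves both variables. By Lemma A.1, $Q$ has no zero with $\operatorname{Re}u>-2\eta$ and $\operatorname{Re}s=0$. So the number of left zeros of $Q_*(u,\cdot)$ is constant on $\operatorname{Re}u>-2\eta$, outside the finite set where the leading coefficient vanishes. By Hurwitz's theorem it is no larger on that finite set.

**Definition 2.** The model is *separable* if this constant is zero.

Separability says that the left poles of $H(u,\cdot)$ do not move with $u$. The model of [5] is always separable. If $A'=0$, every zero of $Q_*(u,\cdot)$ is a left zero, and separability simply means $Q=Q_0(s)Q_1(u)$ up to a constant.

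**Theorem 3.** *Let the model be stable and separable, with $B''=0$. Let $d$ be the factor of $Q_0$ that contains its left zeros, and let $n=\deg d$. Then $M(s,u)=\sum_{j=0}^{n-1}m_j(u)s^j/d(s)$ with rational functions $m_j$, and*
$$\mathbb Ee^{-sX^+}=\Pi(s)\Big(1-\frac s{d(s)}\sum_{j=0}^{n-1}x_js^j\Big), \tag{12}$$
*where $(x_j)$ is the unique solution of*
$$x_i+\sum_{j=0}^{n-1}x_j\int_\ell m_i(u)\frac{u^j\Pi(u)}{d(u)}\,d\sigma(u)=\int_\ell m_i(u)\frac{\Pi(u)}u\,d\sigma(u),\qquad0\le i<n. \tag{13}$$
*The LST of $W$ is rational with at most $n$ poles, all of them left zeros of $d\,(1-R)$.*

The integrands in (13) are rational, so the coefficients are finite sums of residues.

*Proof.* By separability, neither $d(w)H(-u,w)$, for $u\in\ell$, nor $d(w)R(w)$ has a left pole in $w$. This gives the form of $M$. Each $m_j$ is a linear combination of finitely many functions $M(s,\cdot)$, so it lies in $L^2(\ell)$.

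Since $U\ge0$, we have $Jg=Jg_+$ for all $g$. So $\hat F$ may be replaced by $\hat F_+$ in (11). This is (12) with $x_j=\int_\ell m_j\hat F_+\,d\sigma$. Substituting (12) in these integrals gives (13).

Suppose $(x_j)$ solves the homogeneous system, and define $g=g_+$ by $\hat g=-\Pi\sum_jx_js^j/d$. By (10), $g=-(GJg)_+$. The function $v=-GJg$ then has $Jv=Jg$, so $v+GJv=0$. Injectivity gives $v=0$, and hence all $x_j=0$.

The numerator of $\Pi$ divides $d$ and has the same degree as the denominator of $\Pi$. So the poles of (12) are among the $n$ left zeros of $d\,(1-R)$. Finally, $\mathbb P(W>x)=\mathbb E[1-F(x+U)]$ introduces no new exponents and raises no degrees. ∎

For the converse we need a test for rationality. Let $\phi(x)=\sum_{\gamma\in\Gamma}p_\gamma(x)e^{-\gamma x}$ be an exponential polynomial with $0\in\Gamma$, $p_0=1$, and $\operatorname{Re}\gamma>0$ for all other exponents. Define the rational functions
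$$\Xi_\gamma(s)=p_\gamma(-\partial_u)\,\frac{1-H(u,s)}{u+s}\Big|_{u=\gamma},\qquad\Xi=\sum_{\gamma\in\Gamma}\Xi_\gamma.$$

**Lemma 1.** *Let $B''=0$.*

*a) $W$ is ME if and only if $F$ agrees on $[0,\infty)$ with some $\phi$ of this form.*

*b) The transform of $(\phi-K\phi)_+$ is the sum of the principal parts of $\Xi$ at its left poles. Moreover, $F=\phi$ on $[0,\infty)$ if and only if $\Xi$ has no left pole.*

*Proof.* a) Sufficiency follows from (2). For necessity, let $T=(1-F)_+$. The function $\mathbb ET(x+U)$ equals $\mathbb P(W>x)$ for $x\ge0$. For $x<0$ it is an exponential polynomial, because the density of $U$ is one. So if $W$ is ME, the transform $\hat T(s)H(-s,0)$ is rational. Then $\hat T$ is rational too.

b) Since $U\ge0$, we have $K\phi=K\phi_+$. For $g(x)=e^{-ux}1_{\{x\ge0\}}$, the transform of $Kg$ is
$$\mathbb E\int_Z^\infty e^{-sx}e^{-u(x-Z+U)}dx=\frac{H(u,s)}{u+s}.$$
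Hence $\Xi$ is the transform of the integrable function $\phi_+-K\phi_+$, and partial fractions give the first assertion. If $F=\phi$ on $[0,\infty)$, then (3) excludes left poles. Conversely, if there are none, $g=(\phi-F)_+$ satisfies $g=(Kg)_+$. It lies in $L_\eta$ for small $\eta$, so $g=0$. ∎

We now deform the model. For $\theta,t,\delta>0$, reweight the law of $\xi$ by $e^{-tA''}/\mathbb Ee^{-tA''}$. Then replace $A''$ by $\theta A''+\delta E$, where $E$ is an independent standard exponential variable. The new vector is ME, and $H$ becomes
$$\tilde H(u,s)=\frac{H(t+\theta u,s)}{H(t,0)\,(1+\delta u)}. \tag{14}$$
The original model is the limit $(\theta,t,\delta)\to(1,0,0)$. Let $\mathcal S\subset(0,\infty)^3$ be the non-empty open set of parameters for which the deformed queue is stable.

**Theorem 4.** *Let $B''=0$.*

*a) If the model is separable, the deformed queue has an ME waiting time for every $(\theta,t,\delta)\in\mathcal S$.*

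*b) If it is not separable, the waiting time fails to be ME for Lebesgue-almost every $(\theta,t,\delta)\in\mathcal S$. More precisely, it fails whenever $\theta,t,\delta$ are algebraically independent over the field generated by the coefficients of $P,Q_0,Q_1,Q_*$.*

*Proof.* The deformation replaces $Q_*(u,s)$ by $Q_*(t+\theta u,s)$, so a) follows from Theorem 3.

For b), let $k\subset\mathbb C$ be the algebraic closure of the field in the statement. It is countable, so the algebraically dependent triples form a null set. Fix an independent triple in $\mathcal S$ and suppose that the waiting time is ME. Lemma 1, applied to $\tilde H$, gives a finite set $\Gamma\ni0$ for which $\Xi$ has no left pole. We shall find infinitely many elements of $\Gamma$.

Let $q\in k[u,s]$ be the product of the distinct irreducible factors of $Q_*$. Each factor involves both variables. Hence, if one coordinate of a point of the curve $q=0$ lies in an algebraically closed field containing $k$, so does the other. Also, $q$ is coprime to $PQ_0Q_1\,\partial_uq\,\partial_sq$, so their common zeros are finite in number and lie in $k^2$. Thus
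$$PQ_0Q_1\,\partial_uq\,\partial_sq\ne0\quad\text{at every point with }q(u,s)=0,\ u\notin k. \tag{15}$$

Call $\gamma'$ a *child* of $\gamma$, and $\gamma$ a *parent* of $\gamma'$, if $q(t+\theta\gamma,-\gamma')=0$. By (14), $\Xi_\gamma$ can have a pole at $-\gamma'$ only if
$$\gamma'=\gamma,\quad\text{or }\gamma'\text{ is a child of }\gamma,\quad\text{or }Q_0(-\gamma')=0. \tag{16}$$

Let $k_0\subset k_1$ be the algebraic closures in $\mathbb C$ of $k(t)$ and $k(t,\theta)$. Parents and children of elements of $k_1$ lie in $k_1$. Since $\theta$ is transcendental over $k_0$, the Newton–Puiseux theorem gives an embedding of $k_1$, over $k_0(\theta)$, in the field of formal Puiseux series in $\theta$ with coefficients in $k_0$. Fix such an embedding. Call $\gamma\in k_1$ *regular* if its series has no negative powers, and then write $\gamma^\circ$ for the constant term. Elements of $k$ are regular.

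*Step 1: children of regular elements are regular and lie outside $k$, and distinct regular elements have no common child.*

If $\gamma$ is regular, then $u=t+\theta\gamma$ has constant term $t$, so $u\notin k$. The coefficients of $q(u,\cdot)$ are regular, and the leading one has a non-zero constant term. Every child $\gamma'$ is therefore regular. Taking constant terms gives $q(t,-\gamma'^\circ)=0$. So $\gamma'^\circ\notin k$, and hence $\gamma'\notin k$.

Suppose $\gamma'$ has regular parents $\gamma_1\ne\gamma_2$, and put $u_i=t+\theta\gamma_i$. Then
$$\frac{q(u_1,-\gamma')-q(u_2,-\gamma')}{u_1-u_2}=0.$$
The left side is a polynomial in $u_1,u_2,\gamma'$, and its series has constant term $\partial_uq(t,-\gamma'^\circ)$. This is non-zero by (15), a contradiction.

*Step 2: every element of $\Gamma\cap k_1$ is regular.*

Let $\Gamma^\sharp$ be the set of non-regular elements of $\Gamma\cap k_1$, and suppose it is non-empty. It does not contain $0$. By (16) and Step 1, only terms $\Xi_\gamma$ with $\gamma\in\Gamma^\sharp$ can have a pole at $-\gamma'$ when $\gamma'\in\Gamma^\sharp$.

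For $\gamma'\in\Gamma^\sharp$ and $0\le j\le\deg p_{\gamma'}$, the coefficient of $(s+\gamma')^{-j-1}$ in the Laurent expansion of $\Xi$ at $-\gamma'$ vanishes. This is a square homogeneous linear system for the coefficients of the polynomials $p_\gamma$, $\gamma\in\Gamma^\sharp$.

The term $1/(u+s)$ contributes a diagonal matrix with entries $j!$. By (14), each entry contributed by $\tilde H/(u+s)$ is a linear combination, with coefficients in $k_1$, of expressions
$$\frac{\delta^i}{(1+\delta\gamma)^{i+1}},\qquad i\ge0,\quad\gamma\in\Gamma^\sharp.$$
As rational functions of $\delta$, these vanish at infinity. The determinant is thus a rational function of $\delta$ over $k_1$ with a non-zero value at infinity. Since $\delta$ is transcendental over $k_1$, the determinant is non-zero. This forces $p_\gamma=0$ on $\Gamma^\sharp$, a contradiction.

*Step 3: an infinite sequence in $\Gamma$.*

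Put $\gamma_0=0$. Given a regular $\gamma_n$ with $\operatorname{Re}\gamma_n\ge0$, the number $t+\theta\gamma_n$ has positive real part. It lies outside $k$, so it is not a zero of the leading coefficient of $Q_*$. Since the model is not separable, $\gamma_n$ has a child $\gamma_{n+1}$ with $\operatorname{Re}\gamma_{n+1}>0$. This child is regular.

The $\gamma_n$ are distinct. Indeed, if $\gamma_i=\gamma_j$ with $i<j$, uniqueness of regular parents gives $\gamma_{j-i}=0\in k$, contrary to Step 1.

Suppose $\gamma_n\in\Gamma$. By (15), near $(u,s)=(\gamma_n,-\gamma_{n+1})$ we can write
$$\frac{1-\tilde H(u,s)}{u+s}=\frac{h(u,s)}{(s-\psi(u))^m},$$
where $m\ge1$, the functions $h$ and $\psi$ are analytic, $\psi(\gamma_n)=-\gamma_{n+1}$, and neither $h$ nor $\psi'$ vanishes. So $\Xi_{\gamma_n}$ has a pole of exact order $m+\deg p_{\gamma_n}$ at $-\gamma_{n+1}$. Another term of $\Xi$ must cancel it.

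By Steps 1 and 2, $\gamma_{n+1}$ has no other parent in $\Gamma$. Also $Q_0(-\gamma_{n+1})\ne0$, because $\gamma_{n+1}\notin k$. By (16), the only remaining possibility is $\gamma_{n+1}\in\Gamma$. By induction $\Gamma$ is infinite, a contradiction. ∎

**Remark 3.** Theorem 4 is a generic converse. Example 3 below shows that separability is not necessary for an individual model. We make no claim about rationality when $B''\ne0$.

## 5. The dual risk process

Let $B''=0$. An insurer earns premium at rate $c$. Its $n$th claim has size $B_n'$ and arrives $A_{n-1}''+A_n'$ time units after the previous one, where $A_0''=0$. Each claim thus depends on both adjacent inter-claim times. Let $\Psi(x)$ be the ruin probability with initial capital $x$.

**Corollary 1.** *Let $B''=0$ and $\mathbb EY<0$. Then $\Psi(x)=\mathbb P(cX>x)$, so*
$$\int_0^\infty e^{-sx}\Psi(x)\,dx=\frac{1-\mathbb Ee^{-csX^+}}s.$$
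*Here $\mathbb Ee^{-sX^+}$ is given by (6) with $\Lambda$ replaced by $sM$, modified as in Remark 2 if necessary. The transform of $\Psi$ is rational exactly when $W$ is ME, so Theorem 4 applies to it.*

*Proof.* The net loss just after claim $n$ is $c(Y_1+\dots+Y_{n-1}+Z_n)$, which gives the first assertion. The formula follows from (11) as in Step 4 of the proof of Theorem 1. The last assertion is Lemma 1a). ∎

## 6. Examples and numerical results

In this section $c=1$ and $B''=0$.

**1.** *A common shock.* Let $A'=0$, $A''=E_0+E_1$ and $B'=E_0+E_2$. The $E_i$ are independent exponentials with rates $\beta,\lambda,\mu$, and $\alpha=\mu-\lambda>0$. This is a Cheriyan–Ramabhadran law as in [5], now attached to the previous inter-arrival time. We have
$$H(u,s)=\frac{\beta\lambda\mu}{(\beta+u+s)(\lambda+u)(\mu+s)},$$
which is not separable.

Assume that none of $\lambda,\mu,\alpha$ is an integer multiple of $\beta$. For $a\in\{0,\alpha\}$ let $\Gamma_a=\{a,a+\beta,a+2\beta,\dots\}$, and define along $\Gamma_a$
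$$b_a=1,\qquad b_\gamma=\frac{\lambda\mu\,b_{\gamma-\beta}}{\gamma(\gamma-\alpha)},\qquad\Phi_a(x)=\sum_{\gamma\in\Gamma_a}\Big(1+\frac\gamma\lambda\Big)b_\gamma e^{-\gamma x}.$$
The coefficients decay factorially, so the computation in Lemma 1b) applies term by term. The term with exponent $\gamma$ has at most simple poles at $-\gamma$, $-\gamma-\beta$ and $-\mu$. The residue at $-a$ vanishes because $R(-a)=1$. The recursion cancels the residues at the other points of $-\Gamma_a$.

Since $K\Phi_a(0)=0$, it follows that $\Phi_a-K\Phi_a=\Phi_a(0)e^{-\mu x}$ for $x\ge0$. The uniqueness argument of Lemma 1 gives $F=\Phi_0-C\Phi_\alpha$, with $C=\Phi_0(0)/\Phi_\alpha(0)$. Therefore
$$\mathbb P(W\le x)=\sum_{\gamma\in\Gamma_0}\frac{\beta b_\gamma}{\beta+\gamma}e^{-\gamma x}-C\sum_{\gamma\in\Gamma_\alpha}\frac{\beta b_\gamma}{\beta+\gamma}e^{-\gamma x}.$$
Infinitely many exponents occur, so $W$ is not ME.

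If the same law is attached to the next inter-arrival time, $E_0$ cancels and the waiting time is that of an $M/M/1$ queue. For $\lambda=1$, $\mu=2$, $\beta=3$, where $C\approx0.8608$, the two models compare as follows.

| Service depends on | $\mathbb P(W=0)$ | $\mathbb EW$ |
|---|---|---|
| the next inter-arrival time | 0.500 | 0.500 |
| the previous inter-arrival time | 0.465 | 0.604 |

**2.** *Mixed Erlang laws.* Given a finite-valued random variable, let $A',B',A''$ be independent Erlang variables whose orders depend on it. Let $B'$ have rate $\mu$ and order at most $n$. Then $Q_*$ is constant and $d$ divides $(\mu+s)^n$. If the queue is stable, Theorem 3 gives a rational LST with at most $n$ poles, whatever the orders of $A'$ and $A''$.

**3.** *A non-separable model with an ME waiting time.* Let $A'=0$ and
$$H(u,s)=\frac2{(1+u)(2+s)}+\epsilon\,\frac{u(u-1)}{(3+u)^3(3+s)(6+u+s)}.$$
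The last fraction is the transform of $e^{-3(a+b)}\int_0^{\min(a,b)}p(a-r)\,dr$ for a real quadratic polynomial $p$. This function has integral zero and is bounded in absolute value by a multiple of $e^{-a-2b}$. So for small $\epsilon\ne0$, $H$ is the LST of a non-separable ME law, with the same exponential marginals as for $\epsilon=0$.

For $\phi(x)=1-e^{-x}$ we find
$$\Xi(s)=\frac{1-H(0,s)}s-\frac{1-H(1,s)}{1+s}=0.$$
By Lemma 1, $F=\phi$ on $[0,\infty)$, and so $\mathbb P(W>x)=\tfrac12e^{-x}$.

## Appendix

**Theorem A.1** (Carleman; see [20], Ch. VI). *Let $N\in L^2(\ell\times\ell)$ and $f\in L^2(\ell)$, and form $\mathbf N_n$ as in Section 2. Put $D_0=1$, $g_0=f$ and, for $n\ge1$,*
$$D_n=\frac1{n!}\int_{\ell^n}\det\mathbf N_n\,d\sigma^n,\qquad g_n(s)=\frac1{n!}\int_{\ell^n}\det\begin{pmatrix}f(s)&(N(s,u_j))_j\\(f(u_i))_i&\mathbf N_n\end{pmatrix}d\sigma^n.$$
*Then $|D_n|$ and $\|g_n\|_{L^2}$ are $O(C^nn^{-n/2})$ for some $C$. The sum $D=\sum D_n$ is non-zero if and only if $I+N$ is injective. In that case $(I+N)^{-1}f=D^{-1}\sum g_n$.*

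The usual statement uses the first Fredholm minor. Expanding $g_n$ along its first column shows that the two forms agree.

**Lemma A.1.** *a) A finite complex measure on $\mathbb R$ whose transform is rational on the imaginary axis is an atom at $0$ plus a bounded density. The density is an exponential polynomial on each half-line. On $(0,\infty)$ its exponents are the negatives of the left poles.*

*b) The expectation $H(u,s)$ is finite near the origin and rational. If $(\operatorname{Re}u,\operatorname{Re}s)$ is interior to the set where it is finite, then $Q(u,s)\ne0$ and $H(u,s)=P(u,s)/Q(u,s)$.*

*Proof.* a) The transform is bounded on the imaginary axis, so it has no pole there or at infinity. Expand it in partial fractions and use uniqueness of Fourier transforms.

b) Write the LST of $\xi$ as $\mathcal L=\mathcal L_1/\mathcal L_2$ in lowest terms. By continuity, $\mathcal L_2\mathcal L=\mathcal L_1$ on the closed positive orthant. So $\mathcal L_2$ cannot vanish identically on a coordinate hyperplane, since $\mathcal L_1$ would vanish there too. Deleting a coordinate therefore preserves rationality. By a), every coordinate of $\xi$ has an exponential moment, and so $\mathcal L$ is analytic near the origin.

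The identity $\mathcal L_2\mathcal L=\mathcal L_1$ extends to the interior of the domain of absolute convergence. By coprimality, the zeros of $\mathcal L_2$ at which $\mathcal L_1\ne0$ are dense in the zero set of $\mathcal L_2$. Hence $\mathcal L_2$ has no zero in that interior. It follows that $H(u,s)=\mathcal L(-s,s/c,u,-u/c)$ is rational. The same argument applied to $QH=P$ completes the proof. ∎
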